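\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Naïve conditional resampling can count the data twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

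\begin{document}
\maketitle

\begin{abstract}
\noindent A convenient but generally invalid implementation of conditional sequential Monte Carlo keeps the reference particle and draws the other $N-1$ ancestors with an ordinary resampling routine. We determine what the resulting Markov chain samples. For finely discretised path-integral models with $T$ time steps, we prove that (a) with systematic resampling and any $N=o(T)$, its invariant distribution is asymptotically the prior times the likelihood raised to the power $2-2/N$, so that adding particles \emph{increases} the bias; (b) a wide class of other schemes also yields power posteriors, the exponent being $2(\E\xi)^2/\E[\xi^2]$ for symmetric schemes with offspring number $\xi$. We further prove that (c) backward sampling is no remedy: in a change-point model, it places the change at the start of the series even against overwhelming evidence.
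\end{abstract}

\section{Introduction}

\subsection{Naïve conditional resampling}

\emph{Conditional sequential Monte Carlo (CSMC)} algorithms \citep{ADH} update a latent path by running a particle filter in which that path, the \emph{reference}, is forced to survive. For the update to preserve the posterior, the resampling step must be conditioned on this survival. \citet[Section~4.3]{FJLM} single out two shortcuts which reuse unconditional resampling code. Both store the reference in position~$1$ of $N$.
\begin{itemize}
\item[I.] Resample $N$ ancestor indices, then replace the first by $1$.
\item[II.] Resample only $N-1$ ancestor indices and use them for positions $2,\dots,N$.
\end{itemize}
The shortcuts are correct for multinomial resampling but not in general. Nonetheless, each defines a Markov chain, and this chain typically converges. In this work, we ask what it converges to. We concentrate on Strategy~II.

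\subsection{Existing results}

Valid conditional versions of systematic and residual resampling were derived by \citet{CS} and further schemes were treated by \citet{KSV}. \citet{FJLM} unified these constructions through an \emph{index distribution}, which determines where the child of the reference is placed. They also computed the bias of the two shortcuts numerically in a binary model with $T=5$. It was substantial for residual resampling under Strategy~I and much smaller in the other cases. They further observed that Strategy~II is exact if $N=2$. We know of no earlier result which identifies the biased invariant distribution or its dependence on $N$ and $T$.

For valid CSMC algorithms with multinomial resampling, taking $N$ proportional to $T$ keeps the mixing time bounded under stability conditions \citep{LDM,ALV}. Since one particle out of $N$ has little influence, one might expect that this choice also makes the shortcuts harmless. We show that it does not.

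Our main result concerns \emph{weakly informative} potentials, which arise when discretising continuous-time models. In this regime, low-variance schemes such as systematic resampling are strongly preferable to multinomial resampling \citep{CSSV,KSV}. General perturbation bounds for Markov chains \citep[e.g.,][]{Mit} are of little help here. They multiply a one-step error by a mixing time, and the latter is exponential in $T$ for fixed $N$.

\subsection{Contributions}

\begin{enumerate}
\item In Section~\ref{sec:main}, we identify the invariant distribution under Strategy~II up to an error $O(\sqrt{N/T})$ in total variation on path space. No assumption is made on the latent dynamics. For discretised continuous-time models, the limit is a power posterior. The main tool is a perturbation bound which does not involve the mixing time (Lemma~\ref{lem:perturb}).
\item In Section~\ref{sec:examples}, we compute the exponent. It is $2-2/N$ for systematic and stratified resampling. For symmetric schemes, it decreases with the offspring variance and can take any value in $[2/N,2-2/N]$.
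\item In Section~\ref{sec:variants}, we show that with backward sampling, Strategy~II can disregard both the prior and the data. We also show that under Strategy~I, residual resampling can concentrate on the less likely of two states.
\end{enumerate}

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$ and $\theta:=1-1/N$, where $N\ge2$. Paths $x=x_{1:T}$ take values in $\X^T$ for a Polish space $\X$, and $\F_s$ is the $\sigma$-algebra generated by their first $s$ coordinates. The constant $C$ may change from line to line.

\section{Invariant distribution under ancestor tracing}\label{sec:main}

\subsection{The naïve CSMC algorithm}

Let $\M(\dd x):=M_1(\dd x_1)\prod_{t=2}^TM_t(\dd x_t|x_{t-1})$ be the law of a Markov chain (the `prior') and let $G_t=e^{g_t}$ be potential functions on $\X$. The \emph{power posterior} with exponent $\beta$ is
\[
\pi^{(\beta)}(\dd x)\propto\M(\dd x)\prod_{t=1}^TG_t(x_t)^\beta .
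\]
The intended target is $\pi:=\pi^{(1)}$. We make the following assumption throughout Sections~\ref{sec:main} and~\ref{sec:examples}.

\begin{assumption}[weakly informative potentials]\label{as:weak}
For some $B>0$ and all $t\in[T]$, $\|g_t\|_\infty\le\Delta:=B/T$.
\end{assumption}

Given normalised weights $\W=W^{1:N}$, a \emph{resampling scheme} $\rho(\,\cdot\,;\W)$ is a law for ancestor indices $\A=A^{2:N}\in[N]^{N-1}$ whose offspring numbers $\xi^n:=\sum_{m=2}^N\ind\{A^m=n\}$ satisfy
\begin{equation}\label{eq:unbiased}
\E[\xi^n]=(N-1)W^n .
\end{equation}

\begin{algo}[naïve CSMC, Strategy II]\label{alg:naive}
The input is a path $x$. At each time, $X_t^1:=x_t$ and $W_t^n:=G_t(X_t^n)/\sum_lG_t(X_t^l)$.
\begin{enumerate}
\item Draw $X_1^2,\dots,X_1^N$ independently from $M_1$.
\item For $t=1,\dots,T-1$, set $A_t^1:=1$, draw $\A_t\sim\rho(\,\cdot\,;\W_t)$, and draw $X_{t+1}^m\sim M_{t+1}(\,\cdot\,|X_t^{A_t^m})$ independently for $m=2,\dots,N$.
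\item Draw $L_T$ with probabilities $\W_T$, set $L_t:=A_t^{L_{t+1}}$ for $t<T$, and return $(X_1^{L_1},\dots,X_T^{L_T})$.
\end{enumerate}
\end{algo}

We denote the induced Markov kernel by $P$.

\begin{example}[static model]\label{ex:static}
Let $\X=\{0,1\}$, let $M_1$ be uniform, and let $M_t(\,\cdot\,|z)=\delta_z$ for $t>1$ and $g_t(z)=zB/T$. Paths are constant, and the posterior odds in favour of state~$1$ are $e^B$.
\end{example}

\subsection{A particle system with two references}

To describe a move from $x$ to $y$, we treat $y$ as a second reference and condition on it \emph{correctly}. If it occupies position $k$, its next position $k'\in\{2,\dots,N\}$ and the ancestor indices are drawn from
\begin{equation}\label{eq:star}
\rho^*(k',\mathbf a|k;\W):=\frac{\rho(\mathbf a;\W)\,\ind\{a^{k'}=k\}}{(N-1)W^k}.
\end{equation}
By \eqref{eq:unbiased}, this is a probability distribution. It is conditional resampling with the balanced index distribution of \citet{FJLM}. The next definition adapts the size-biased trees of \citet{LPP} and the doubly conditional algorithm of \citet{ALV}.

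\begin{definition}[two-reference system]
Let $0\le s<T$ and $x_{1:s}=y_{1:s}$. If $s\ge1$, run Algorithm~\ref{alg:naive} up to time $s$ and set $K_s:=1$. If $s=0$, run its first step, draw $K_1$ uniformly from $\{2,\dots,N\}$ and reset $X_1^{K_1}:=y_1$. Thereafter, draw $(K_{t+1},\A_t)\sim\rho^*(\,\cdot\,|K_t;\W_t)$, set $X_{t+1}^1:=x_{t+1}$ and $X_{t+1}^{K_{t+1}}:=y_{t+1}$, and mutate the other particles as before. We call particles outside positions $1$ and $K_t$ \emph{free}, and write $\E_{s,x,y}$ for expectations under this system.
\end{definition}

Let $\M_s(x,\dd y)$ be the kernel which keeps $x_{1:s}$ and redraws the remaining coordinates from the prior dynamics. Put $\omega_0:=\theta^T$ and $\omega_s:=\theta^{T-s}/N$ for $s\ge1$, so that $\sum_{i\le s}\omega_i=\theta^{T-s}$.

\begin{lemma}\label{lem:kernel}
For some $r\ge0$, we have $P(x,\dd y)=\sum_{s=0}^{T-1}\M_s(x,\dd y)\,p_s(x,y)+r(x)\delta_x(\dd y)$, where
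\[
p_s(x,y)=\omega_s\,\E_{s,x,y}\Biggl[\,\prod_{t=\max\{s,1\}}^TNW_t^{K_t}\Biggr].
\]
\end{lemma}

\begin{proof}
Let $s$ be the last time with $L_s=1$, or $0$ if there is none. Then $L_t=1$ for all $t\le s$, and the case $s=T$ gives the last term. For $1\le s<T$, sum the law of Algorithm~\ref{alg:naive} over the values $k_{s+1:T}\in\{2,\dots,N\}^{T-s}$ of $L_{s+1:T}$, with $k_s:=1$. The mutations along this lineage give $\M_s(x,\dd y)$. The resampling step at time $t\ge s$ gives $\rho(\mathbf a_t;\W_t)\ind\{a_t^{k_{t+1}}=k_t\}$, which is $(N-1)W_t^{k_t}$ times \eqref{eq:star}. The final selection gives $W_T^{k_T}$. If $s=0$, replacing the sum over $k_1$ by an average gives a further factor $N-1$.
\end{proof}

Since $e^{-2\Delta}\le NW_t^n\le e^{2\Delta}$, Lemma~\ref{lem:kernel} implies
\begin{equation}\label{eq:doeblin}
e^{-2B}\le p_s/\omega_s\le e^{2B}\qquad\text{and}\qquad P(x,\,\cdot\,)\ge e^{-2B}\theta^T\,\M .
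\end{equation}
Thus $P$ is uniformly ergodic. We denote its unique invariant distribution by $\mu$.

\subsection{The exponent of a resampling scheme}

The invariant distribution is governed by how the two references share the population. The \emph{neutral} system is the two-reference system with \eqref{eq:star} always evaluated at the uniform weights $\W^\circ$. Its genealogy does not depend on the particles' locations, and $(K_t)_{t>s}$ is a Markov chain on $\{2,\dots,N\}$.

In the neutral system with $K_t=k$, let $d_j(k,n)$ be the expected number of time-$(t+j)$ descendants of particle $n$ whose lineage is free at all the times $t+1,\dots,t+j$. In particular, $d_0\equiv1$. We treat two classes of schemes.

\begin{definition}[rounding]
A scheme is \emph{rounding} if each $\xi^n$ almost surely equals $\lfloor(N-1)W^n\rfloor$ or $\lceil(N-1)W^n\rceil$.
\end{definition}

If $(N-1)W^n<1$ for all $n$, a rounding scheme has $\xi^D=0$ for exactly one index $D$ and $\xi^n=1$ otherwise. Under $\rho^*(\,\cdot\,|k;\W)$,
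\begin{equation}\label{eq:victim}
\Prob(D=n)\propto\bigl[1-(N-1)W^n\bigr]\ind\{n\ne k\}.
\end{equation}
In the neutral system, $D$ is therefore uniform on $[N]\setminus\{k\}$. Hence, for $n\ne k$,
\begin{equation}\label{eq:ab-rounding}
a_j:=d_j(k,n)=\Bigl(\frac{N-2}{N-1}\Bigr)^j,\qquad b_j:=d_j(k,k)=\ind\{j=0\}.
\end{equation}

\begin{definition}[regularity]
A scheme is \emph{regular} if
\begin{enumerate}
\item[(i)] $\|\rho(\,\cdot\,;\W)-\rho(\,\cdot\,;\W^\circ)\|\le C\max_n|NW^n-1|$ for all $\W$;
\item[(ii)] the neutral chain $(K_t)$ has a single recurrent class, which is aperiodic;
\item[(iii)] in the neutral system started from any $k$, the descendants of the initial free particles all die out with positive probability.
\end{enumerate}
\end{definition}

For a regular scheme, let $\varpi$ be the invariant law of $(K_t)$ and set
\[
a_j:=\sum_k\varpi(k)\,d_j(k,1),\qquad b_j:=\sum_k\varpi(k)\,d_j(k,k).
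\]
Descendants of free particles are free, and $k$ takes finitely many values. So (iii) and the Markov property imply that $\max_{k,n}d_j(k,n)$ decays geometrically in $j$.

For both classes, $\sum_{j\ge0}(a_j+b_j)=N$. For rounding schemes, this follows from \eqref{eq:ab-rounding}. For regular schemes, start $(K_t)$ from $\varpi$, classify the $N$ particles at a later time by their most recent ancestor on a reference, and let that time tend to infinity.

\begin{definition}[exponent]
The \emph{exponent} of a rounding or regular scheme is
\[
\beta:=\frac2N\sum_{j\ge0}a_j=1+\frac1N\sum_{j\ge0}(a_j-b_j).
\]
\end{definition}

In words, $\beta/2$ is the long-run share of the population which belongs to the old reference $x$. Since $a_0=b_0=1$, we have $2/N\le\beta\le2-2/N$.

\subsection{Main result}

Let $M_{t,t+j}$ be the prior transition operator from time $t$ to time $t+j$, and let terms involving $g_t$ with $t>T$ be zero. Define
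\[
u_t:=g_t-\frac1N\sum_{j\ge0}b_jM_{t,t+j}g_{t+j},\qquad
v_t:=\frac1N\sum_{j\ge0}a_jM_{t,t+j}g_{t+j},
\]
so that $\|u_t\|_\infty+\|v_t\|_\infty\le2\Delta$. We also set
\[
\hat\pi(\dd x)\propto\M(\dd x)\exp\sum_{t=1}^T(u_t+v_t)(x_t),\qquad
\Omega(j):=\sum_{t=1}^T\E_{X\sim\M}\bigl|g_{t+j}(X_{t+j})-g_t(X_t)\bigr| .
\]

\begin{proposition}\label{prop:main}
For a rounding or regular scheme with exponent $\beta$,
\[
\|\mu-\hat\pi\|\le C\sqrt{N/T}\qquad\text{and}\qquad
\|\mu-\pi^{(\beta)}\|\le C\Bigl(\sqrt{N/T}+\max_{j\le\sqrt{NT}}\Omega(j)\Bigr).
\]
For rounding schemes, $\beta=2-2/N$ and $C$ depends only on $B$. For regular schemes, $C$ depends only on $B$, $N$ and $\rho$.
\end{proposition}

\begin{example}[path-integral models]\label{ex:path}
Let $\M$ be the law of $(\mathcal X_{t/T})_{t\in[T]}$ for a Markov process $\mathcal X$ on $[0,1]$. Let $g_t=\phi/T$, where $\phi$ is bounded and $r\mapsto\phi(\mathcal X_r)$ is continuous in probability. This map is then uniformly continuous in $L^1$, so $\|\mu-\pi^{(\beta)}\|\to0$ as $T\to\infty$. For rounding schemes, this holds along any sequence $N=o(T)$.

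For fixed $N$, and with $\Phi:=\int_0^1\phi(\mathcal X_r)\,\dd r$, the bias therefore satisfies
\[
\lim_{T\to\infty}\|\mu-\pi\|=\frac12\,\E\biggl|\frac{e^{\beta\Phi}}{\E e^{\beta\Phi}}-\frac{e^{\Phi}}{\E e^{\Phi}}\biggr| .
\]
Unless $\Phi$ is almost surely constant, this limit is strictly increasing in $\beta\ge1$. Indeed, the distance is attained on a set $\{\Phi>c\}$, whose tilted probability increases strictly with $\beta$. For rounding schemes, the limiting bias is thus strictly increasing in $N$.
\end{example}

The proof of Proposition~\ref{prop:main} uses two lemmas. The first, proved in Appendix~\ref{app:average}, averages out the free particles.

\begin{lemma}\label{lem:average}
For a rounding or regular scheme with $N\Delta\le1/4$, and with $C$ depending on the same quantities as in Proposition~\ref{prop:main},
\[
\biggl|\log\frac{p_s(x,y)}{\omega_s}-\sum_{t>s}\bigl[u_t(y_t)-v_t(x_t)\bigr]\biggr|\le\frac{CN}T
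\]
for all $s<T$ and all $x,y$ with $x_{1:s}=y_{1:s}$.
\end{lemma}

For intuition, note that $u_t\approx v_t\approx\beta g_t/2$ when the dynamics are slow. Moves from $x$ to $y$ are then weighted by the likelihood ratio to the power $\beta/2$, and such moves are in detailed balance with $\pi^{(\beta)}$. The second lemma shows that the errors in this approximation do not accumulate. It uses the fact that mixtures of nested conditional expectations are diagonalised by martingale differences, which is familiar from Markov chains on ultrametric spaces \citep{BGPW}.

\begin{lemma}\label{lem:perturb}
Suppose that $p_s(x,y)=\omega_s[1+e_s(x,y)]\exp\sum_{t>s}[u_t(y_t)-v_t(x_t)]$ with $|e_s|\le\eta$ for all $s<T$. Then $\|\mu-\hat\pi\|\le C\eta\sqrt{1+T/N}$, where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
Invariance means that, for all bounded measurable $\varphi$,
\begin{equation}\label{eq:flux}
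\sum_{s<T}\int\mu(\dd x)\M_s(x,\dd y)\,p_s(x,y)\,[\varphi(y)-\varphi(x)]=0 .
\end{equation}
If $\varphi=\ind_A$ with $A\in\F_t$, only the terms with $s<t$ remain, and \eqref{eq:doeblin} gives $\omega_0\mu(A)\le e^{4B}\sum_{s<t}\omega_s\,\mu\M_s(A)$. By induction on $t$, $\mu$ has a bounded density with respect to $\M$. We will not need the size of this bound.

Write $U_s:=\sum_{t\le s}u_t(x_t)$ and $V_s:=\sum_{t\le s}v_t(x_t)$, which are bounded by $2B$. Let $\Q\propto e^{U_T}\M$ be a probability measure. Then $\Q_s(x,\dd y):=\M_s(x,\dd y)e^{U_T(y)}/\M_s(e^{U_T})(x)$ is its conditional distribution given $\F_s$, and
\[
\M_s(x,\dd y)\,p_s(x,y)=h_s(x)e^{-V_T(x)}\,\Q_s(x,\dd y)\,[1+e_s(x,y)],\qquad
h_s:=\omega_se^{V_s-U_s}\M_s(e^{U_T}).
\]
Here $h_s$ is $\F_s$-measurable and $e^{-2B}\le h_s/\omega_s\le e^{2B}$.

Write $\mu=fe^{V_T}\Q$ with $f\ge0$ bounded. Since $\Q(\dd x)\Q_s(x,\dd y)$ is symmetric, \eqref{eq:flux} becomes the $\Q$-almost sure identity
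\begin{equation}\label{eq:stationary}
\sum_{s<T}h_s\,(f-\Q_sf)=\sum_{s<T}h_sR_s,
\end{equation}
where
\[
R_s(y):=\int\Q_s(y,\dd x)\bigl[f(x)e_s(x,y)-f(y)e_s(y,x)\bigr].
\]
The integrand is antisymmetric, so $\Q_sR_s=0$. Also, $\|R_s\|_2\le2\eta\|f\|_2$ in $L^2(\Q)$.

Apply $\mathcal D_t:=\Q_t-\Q_{t-1}$ to \eqref{eq:stationary}. Terms with $s\ge t$ vanish on both sides because they have mean zero given $\F_s$. For $s<t$, the factor $h_s$ commutes with $\mathcal D_t$, and $\mathcal D_t\Q_sf=0$. Hence
\[
\mathcal D_tf=\sum_{s<t}\frac{h_s}{\sum_{i<t}h_i}\,\mathcal D_tR_s,
\qquad\text{so that}\qquad
(\mathcal D_tf)^2\le e^{4B}\sum_{s<t}\frac{\omega_s}{\sum_{i\le s}\omega_i}(\mathcal D_tR_s)^2
\]
by Jensen's inequality. The last fraction equals $1$ for $s=0$ and $1/N$ otherwise. Integrating, summing over $t$ and using orthogonality of martingale differences gives
\[
\var_\Q(f)\le\zeta^2\|f\|_2^2,\qquad\zeta^2:=4e^{4B}\eta^2(1+T/N).
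\]
If $\zeta^2>1/2$, the claim is trivial. Otherwise $\|f/\Q(f)-1\|_2\le\sqrt2\,\zeta$. The claim follows because $\mu\propto fe^{V_T}\Q$, $\hat\pi\propto e^{V_T}\Q$ and $|V_T|\le2B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By enlarging $C$, we may assume that $N/T$ is small. Lemma~\ref{lem:average} then lets us apply Lemma~\ref{lem:perturb} with $\eta=CN/T$, which gives the first bound.

The unnormalised log-densities of $\hat\pi$ and $\pi^{(\beta)}$ with respect to $\M$ are bounded by $2B$, and their difference is
\[
\frac1N\sum_{j\ge0}(a_j-b_j)\sum_{t=1}^T(M_{t,t+j}g_{t+j}-g_t)(x_t).
\]
Bounding its $L^1(\M)$-norm by Jensen's inequality gives $\|\hat\pi-\pi^{(\beta)}\|\le CN^{-1}\sum_j(a_j+b_j)\Omega(j)$. The coefficients $(a_j+b_j)/N$ sum to one and $\Omega\le2B$, so it remains to bound their sum over $j>\sqrt{NT}$. For rounding schemes, this is at most $e^{-\sqrt{T/N}}\le\sqrt{N/T}$ by \eqref{eq:ab-rounding}. For regular schemes, it is $O(T^{-1/2})$ by geometric decay.
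\end{proof}

\subsection{How many particles remove the bias?}

\begin{remark}[the bias persists under fast mixing]\label{rem:fast}
In Example~\ref{ex:path}, use a rounding scheme with $N=\lfloor hT\rfloor$ for a fixed $h>0$. Since $\theta^T\ge4^{-T/N}$, \eqref{eq:doeblin} bounds the mixing time uniformly in $T$. Yet by Proposition~\ref{prop:main}, $\limsup_T\|\mu-\pi^{(2)}\|\to0$ as $h\downarrow0$. For small $h$, the chain therefore uses an unbounded number of particles, mixes in a bounded number of steps, and essentially squares the likelihood.
\end{remark}

In the opposite direction, Appendix~\ref{app:many} proves the following.

\begin{proposition}\label{prop:many}
Suppose that $\var(\sum_n\xi^nf^n)\le c_0N$ for all $\W$ and all $f^{1:N}\in[-1,1]^N$. Then $\|\mu-\pi\|\le CT/N$, where $C$ depends only on $B$ and $c_0$.
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Systematic and SSP resampling}

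Systematic resampling is rounding, with or without re-ordering the weights. Its exponent is therefore $2-2/N$. This equals $1$ when $N=2$, in agreement with the exactness observed by \citet{FJLM}.

\begin{example}[static model, continued]
Take $e^B=4$, so that state~$1$ has posterior probability $0.8$. With systematic resampling, its probability under $\mu$ tends to $4^\beta/(1+4^\beta)$ as $T\to\infty$. This is about $0.86$ for $N=3$ and $0.92$ for $N=10$, and it increases to $16/17$.
\end{example}

The SSP scheme of \citet{GCW} is also rounding, and its offspring numbers are negatively associated. As their sum is constant, for $f^{1:N}\in[-1,1]^N$,
\[
\var\Bigl(\sum_n\xi^nf^n\Bigr)=-\frac12\sum_{n\ne l}\cov(\xi^n,\xi^l)(f^n-f^l)^2\le2\sum_n\var(\xi^n)\le\frac N2 .
\]
Both propositions thus apply. In Example~\ref{ex:path}, naïve SSP resampling counts the data twice if $1\ll N\ll T$ and once if $N\gg T$.

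\subsection{Stratified resampling}

Here the $A^m$ are independent and their probabilities are Lipschitz in $\W$, which gives (i). At uniform weights, $A^m=m$ with probability $(m-1)/N$ and $A^m=m-1$ otherwise. The chain $(K_t)$ therefore moves upwards until it is absorbed at $N$, which gives (ii) with $\varpi=\delta_N$. After absorption, with positive probability every free position $m$ chooses $m-1$ for $N$ consecutive steps, which gives (iii).

Only position $N$ can descend from position $N$. Hence $b_j=0$ for $j\ge1$, and again $\beta=2-2/N$.

\subsection{Symmetric schemes}

Suppose that (i) holds and that, at uniform weights, both $\A$ and $\xi^{1:N}$ are exchangeable. Let $\xi$ have the law of a single offspring number at uniform weights, so that $\E\xi=\theta$. The $K_t$ are independent and uniform, which gives (ii).

Under \eqref{eq:star}, the law of $\A$ is biased by $\xi^k$. Each particle $n\ne k$ thus has $q:=\E[\xi^k\xi^n]/\theta$ free children on average, and $d_j(k,n)=q^j$. Multiplying $\sum_n\xi^n=N-1$ by $\xi^k$ and taking expectations gives $1-q=\E[\xi^2]/((N-1)\theta)>0$. Therefore (iii) holds and
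\begin{equation}\label{eq:beta}
\beta=\frac2{N(1-q)}=\frac{2(\E\xi)^2}{\E[\xi^2]} .
\end{equation}

For multinomial resampling, $\var(\xi)=\theta^2$ and $\beta=1$, as it must be. A symmetric scheme thus overweights the data precisely when its offspring variance is below that of multinomial resampling.

At the other extreme, \citet{FJLM} consider a scheme which draws a single ancestor and gives it to all particles. It has $\beta=2/N$, so that the chain nearly samples the prior when $N$ is large. Mixing this scheme with systematic resampling whose inputs and outputs are randomly permuted produces every exponent in $[2/N,2-2/N]$.

\section{Other naïve implementations}\label{sec:variants}

\subsection{Backward sampling}

Backward sampling \citep{Whi} replaces $L_t:=A_t^{L_{t+1}}$ in Algorithm~\ref{alg:naive} by a draw with probabilities proportional to $W_t^nM_{t+1}(X_{t+1}^{L_{t+1}}|X_t^n)$. In the static model, this does not change the output, so the bias found above remains. The next result, proved in Appendix~\ref{app:backward}, shows that the bias can be far worse.

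Consider the \emph{change-point model} on $\X=\{0,1\}$ with $T\ge2$, $M_1(1)=M_t(1|0)=1/T$ and $M_t(1|1)=1$. We identify a path with its change point $\tau:=\min\{t:x_t=1\}$, where $\tau:=T+1$ if there is no change. Assumption~\ref{as:weak} is no longer imposed.

\begin{proposition}\label{prop:backward}
For each $N\ge3$, there are constants $\Delta_0,c,C>0$, depending only on $N$, with the following property. In the change-point model with any $T$ and any potentials satisfying $\|g_t\|_\infty\le\Delta_0$, every invariant distribution $\mu$ of Algorithm~\ref{alg:naive} with a rounding scheme and backward sampling satisfies
\[
\mu(\tau>j)\le Ce^{-cj},\qquad j\ge0 .
\]
\end{proposition}

The chain thus reports a change within the first $O(1)$ time steps. Without data, $\pi(\tau\le j)\le j/T$, so $\|\mu-\pi\|\to1$ as $T\to\infty$. In the same situation, ancestor tracing is exact by Lemma~\ref{lem:kernel}.

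Since $\Delta_0$ does not depend on $T$, the data can also be highly informative. Let $g_t(z):=\Delta_0$ if $z=\ind\{t\ge T/2\}$ and $g_t(z):=0$ otherwise. Then $\pi$ concentrates within $O(1)$ of $T/2$, whereas $\mu(\tau>T/4)$ is exponentially small in $T$.

\subsection{Residual resampling under Strategy I}

Residual resampling gives particle $n$ a total of $\lfloor NW^n\rfloor$ deterministic copies and draws the remaining ancestors multinomially. As in \citet{FJLM}, we list the deterministic copies first, in increasing order. The following result exhibits a mechanism for the large bias which they observed under Strategy~I.

\begin{proposition}
In Example~\ref{ex:static}, fix $N\ge2$ and $B>0$ and use residual resampling under Strategy~I. The invariant probability of the more likely state~$1$ tends to zero exponentially fast as $T\to\infty$.
\end{proposition}

\begin{proof}
Take $T$ so large that $\eta:=N(e^{B/T}-1)\le1/2$. Let $n_t$ count the particles in state~$1$. If $0<n_t<N$, these particles receive one deterministic copy each and the others receive none. The expected number of additional copies in state~$1$ is at most $\eta$.

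If the reference is in state~$0$ and $n_t>0$, the overwritten index belongs to a particle in state~$1$. Hence $\E[n_{t+1}|n_t]\le n_t-1/2\le(1-1/(2N))n_t$, and the chain moves from $0$ to $1$ with probability at most $N(1-1/(2N))^{T-1}$.

If the reference is in state~$1$, overwriting changes nothing. Then $n_T=n_1<N$ with probability at least $(1-\eta)^T/2$, and the final selection picks state~$0$ with probability at least $e^{-B}/N$. The probability of moving from $1$ to $0$ is thus bounded away from zero.
\end{proof}

\section{Discussion}

We have shown that, for finely discretised models, resampling $N-1$ particles unconditionally raises the likelihood to a power. The error stems from treating the old and new references differently, and for symmetric schemes \eqref{eq:beta} shows that reducing the resampling variance increases the exponent. Remark~\ref{rem:fast} shows that neither a large number of particles nor fast mixing is evidence of correctness. The valid algorithms of \citet{FJLM} avoid the problem at the same order of cost.

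Our analysis does not identify the limit when $T/N$ converges to a positive constant, and we have not proved an analogue of Proposition~\ref{prop:many} for systematic resampling. Naïve versions of adaptive resampling and of ancestor sampling also remain to be studied.

\appendix

\section{Proofs for Section~\ref{sec:main}}

In both appendices, $\G_t$ is the history of the relevant particle system up to and including the generation of the time-$t$ particles.

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

We repeatedly use Jensen's inequality together with Hoeffding's lemma: if $Y$ takes values in an interval of length $\ell$, then
\begin{equation}\label{eq:hoeffding}
0\le\log\E e^Y-\E Y\le\ell^2/8 .
\end{equation}
Note also that $|NW_t^n-1|\le e^{2\Delta}-1\le3\Delta$.

Fix $s,x,y$, write $\E=\E_{s,x,y}$ and let $\bar g_t:=N^{-1}\sum_ng_t(X_t^n)$. By \eqref{eq:hoeffding}, $|\log(NW_t^{K_t})-g_t(y_t)+\bar g_t|\le\Delta^2/2$ for $t>s$. The factor at time $s$ in Lemma~\ref{lem:kernel}, if present, lies in $[e^{-2\Delta},e^{2\Delta}]$. Thus
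\begin{equation}\label{eq:first}
\log\frac{p_s(x,y)}{\omega_s}=\sum_{t>s}g_t(y_t)+\log\E\exp\Bigl(-\sum_{t>s}\bar g_t\Bigr)+O(\Delta+T\Delta^2).
\end{equation}

For $t>s$, let $Z_t:=(K_t,X_t^{1:N})$ and $F_t:=\E^\circ[\sum_{r=t}^T\bar g_r|Z_t]$, where $\E^\circ$ refers to the neutral system. We regard $F_t$ as a function of $Z_t$ and evaluate it along the actual system. Since $F_t=\bar g_t+\E^\circ[F_{t+1}|Z_t]$,
\begin{equation}\label{eq:telescope}
\sum_{t>s}\bar g_t=F_{s+1}+\sum_{t=s+1}^{T-1}I_t,\qquad I_t:=F_{t+1}-\E^\circ[F_{t+1}|Z_t].
\end{equation}
Put $c_t:=\sum_{r\ge t}[v_r(x_r)+g_r(y_r)-u_r(y_r)]$. We claim that, for every value of $Z_t$,
\begin{equation}\label{eq:claims}
|F_t-c_t|\le CN\Delta,\qquad\bigl|\log\E[e^{-I_t}|\G_t]\bigr|\le CN\Delta^2 .
\end{equation}
Given these bounds, successive conditioning in \eqref{eq:telescope} shows that the logarithm on the right of \eqref{eq:first} is $-c_{s+1}+O(N\Delta+TN\Delta^2)$. This proves the lemma because $\Delta=B/T$.

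To prove \eqref{eq:claims}, let $\psi_t^{k,n}:=N^{-1}\sum_{j\ge0}d_j(k,n)M_{t,t+j}g_{t+j}$. Assign each particle at a time $\ge t$ to its most recent ancestor (possibly itself) which lies on a reference at a time $\ge t$. If there is none, assign it to its free ancestor at time $t$. As the neutral genealogy does not depend on the locations,
\begin{equation}\label{eq:F}
F_t=\sum_{n\notin\{1,K_t\}}\psi_t^{K_t,n}(X_t^n)+\sum_{r=t}^T\E^\circ\bigl[\psi_r^{K_r,1}(x_r)+\psi_r^{K_r,K_r}(y_r)\,\big|\,K_t\bigr].
\end{equation}

\paragraph{Regular schemes.}
Here $\|\psi_t^{k,n}\|_\infty\le C\Delta$. Replacing the law of each $K_r$ by $\varpi$ turns the second sum in \eqref{eq:F} into $c_t$. By (ii), the errors are at most $C\Delta$ times a geometric sequence in $r-t$. This gives $|F_t-c_t|\le C\Delta$.

Consequently $|I_t|\le C\Delta$. By (i) and \eqref{eq:star}, the actual and neutral laws of $Z_{t+1}$ given $Z_t$ are within $C\Delta$ in total variation. Hence $|\E[I_t|\G_t]|\le C\Delta^2$, and \eqref{eq:hoeffding} gives the second claim.

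\paragraph{Rounding schemes.}
By \eqref{eq:ab-rounding}, $\psi_t^{k,n}=v_t$ for $n\ne k$ and $\psi_t^{k,k}=g_t-u_t$. So $F_t=c_t+\sum_{n\notin\{1,K_t\}}v_t(X_t^n)$, and the first claim follows from $\|v_t\|_\infty\le\Delta$.

Since $N\Delta\le1/4$, the numbers $N[1-(N-1)W_t^n]$ lie in $[1-3N\Delta,1+3N\Delta]\subset(0,\infty)$. Thus \eqref{eq:victim} applies, and the law of $D$ is within $6N\Delta$ of the uniform law on $[N]\setminus\{K_t\}$ in total variation. The parents of the free particles at time $t+1$ are exactly $[N]\setminus\{K_t,D\}$. With $w:=M_{t,t+1}v_{t+1}$, we obtain
\[
I_t=\sum_{m\notin\{1,K_{t+1}\}}\bigl[v_{t+1}(X_{t+1}^m)-w(X_t^{A_t^m})\bigr]
+\Bigl[\frac1{N-1}\sum_{n\ne K_t}w(X_t^n)-w(X_t^D)\Bigr].
\]
Given $\G_t$ and $(K_{t+1},\A_t)$, the first sum has $N-2$ independent centred terms, each with range at most $2\Delta$. Given $\G_t$, the last bracket has range at most $2\Delta$ and mean at most $12N\Delta^2$ in absolute value. Applying \eqref{eq:hoeffding} to these in turn gives the second claim with $C=13$. \qed

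\subsection{Proof of Proposition~\ref{prop:many}}\label{app:many}

We view the algorithm as a perturbed particle filter, as \citet{DKP} and \citet{KS} do for valid CSMC. We may assume that $T\le N$. For $|f|\le1$, let $f_t:=\M_t(f\prod_{r\ge t}G_r)$, which is a function of $x_{1:t}$. With $X_{1:t}^{(n)}$ the ancestral path of particle $n$, define
\[
\Gamma_t(f):=\Bigl[\prod_{r<t}\frac1N\sum_nG_r(X_r^n)\Bigr]\frac1N\sum_nf_t(X_{1:t}^{(n)}),\qquad
\Gamma_0(f):=\M\Bigl(f\prod_rG_r\Bigr).
\]
Then $|\Gamma_t(f)|\le e^B$. By \eqref{eq:unbiased}, $|\E[\Gamma_{t+1}(f)|\G_t]-\theta\Gamma_t(f)|\le e^B/N$, the error being the contribution of the reference. Mutation and resampling together give $\var(\Gamma_{t+1}(f)|\G_t)\le(1+c_0)e^{2B}/N$. By the Doob decomposition, both the absolute mean and the second moment of $\Gamma_T(f)-\Gamma_0(f)$ are at most $CT/N$.

If $\pi(f)=0$, then $\Gamma_0(f)=0$ and
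\[
Pf(x)=\E\frac{\Gamma_T(f)}{\Gamma_T(1)}
=\frac{\E\Gamma_T(f)}{\Gamma_0(1)}-\E\frac{\Gamma_T(f)[\Gamma_T(1)-\Gamma_0(1)]}{\Gamma_0(1)\Gamma_T(1)} .
\]
Since $\Gamma_t(1)\ge e^{-B}$, the Cauchy--Schwarz inequality gives $|Pf(x)|\le CT/N$ for every $x$. Take $f=\ind_A-\pi(A)$ and integrate with respect to $\mu$. \qed

\section{Proof of Proposition~\ref{prop:backward}}\label{app:backward}

Write $\varepsilon:=1/T$ and $\theta_\pm:=\theta e^{\pm2\Delta_0}$, with $\Delta_0$ so small that $\theta_+<1$. Each particle then has at most one child in positions $2,\dots,N$, and it has one with probability in $[\theta_-,\theta_+]$. By enlarging $C$, it suffices to treat large $T$. Let $P(\tau,\tau')$ denote the transition probabilities of the change point.

Let $n_t$ be the number of particles in state~$0$ at time $t$, with $n_0:=N$, and let $w_t$ be their total weight. The backward pass starts in state~$0$ with probability $w_T$, and once in state~$0$ it stays there. From state~$1$ at time $t+1$, it moves to state~$0$ at time $t$ with probability
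\[
\alpha_t:=\frac{\varepsilon w_t}{\varepsilon w_t+1-w_t}.
\]
We have $\alpha_t=1$ if $n_t=N$, and $\alpha_t\le\varepsilon e^{2\Delta_0}n_t/(N-n_t)$ otherwise. For $\tau\le t\le T$, the reference is in the absorbing state~$1$, so that
\begin{equation}\label{eq:decay}
n_t\le N-1,\qquad\E[n_t|\G_\tau]\le(N-1)\theta_+^{t-\tau},\qquad\E[w_T|\G_\tau]\le\theta_+^{T+1-\tau}.
\end{equation}

\paragraph{Moves to later times.}
For $j\ge1$ and $\tau+j\le T$, we have $P(\tau,\tau+j)\le\E\alpha_{\tau+j-1}$. For $j\ne2$, we use $n/(N-n)\le n$. For $j=2$, we use
\[
\frac n{N-n}\le\frac n2+\frac{N-1}2\ind\{n=N-1\}
\]
and note that $n_{\tau+1}=N-1$ requires $\xi^1=0$ at time $\tau$, which has probability at most $1-\theta_-$. By \eqref{eq:decay},
\begin{equation}\label{eq:right}
P(\tau,\tau+j)\le\varepsilon r_j,\qquad P(\tau,T+1)\le\theta_+^{T+1-\tau},
\end{equation}
where $r_2:=e^{2\Delta_0}(N-1)(\theta_++1-\theta_-)/2$ and $r_j:=e^{2\Delta_0}(N-1)\theta_+^{j-1}$ for $j\ne2$.

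\paragraph{Moves to earlier times.}
For $1\le j<\tau\le T+1$, let
\[
E_j:=\{n_{\tau-j-1}=N\text{ and }n_t<N\text{ for }\tau-j\le t<\tau\}.
\]
For $1\le t<\tau$, we have $\E[N-n_t]\le\theta_+\E[N-n_{t-1}]+N\varepsilon$. Hence $n_{\tau-j-1}=N$ with probability at least $1-C\varepsilon$. Given this, some particle enters state~$1$ at time $\tau-j$ with probability $1-(1-\varepsilon)^{N-1}$. Its lineage survives the next $j-1$ resampling steps with probability at least $\theta_-^{j-1}$. So
\[
\Prob(E_j)\ge(1-C\varepsilon)\,\varepsilon\ell_j,\qquad\ell_j:=(N-1)\theta_-^{j-1}.
\]

On $E_j$, we have $n_t<N$ for all $t\ge\tau-j$, and the backward pass returns $\tau-j$ with probability $(1-w_T)\prod_{t=\tau-j}^{T-1}(1-\alpha_t)$. This is bounded below by a positive constant, since $1-w_T\ge e^{-2\Delta_0}/N$ and $\alpha_t\le C/T$. If $\tau\le T$, then by \eqref{eq:decay} its expectation given $\G_\tau$ is also at least $1-\theta_+^{T+1-\tau}-Cj\varepsilon$. Therefore
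\begin{equation}\label{eq:left}
P(\tau,\tau-j)\ge\varepsilon\ell_j\max\bigl\{C^{-1},\,1-\theta_+^{T+1-\tau}-Cj\varepsilon\bigr\}.
\end{equation}

\paragraph{A drift condition.}
For $\kappa>0$ and a positive integer $J$, consider
\[
\Psi:=\sum_{j\ge1}r_j(e^{\kappa j}-1)-\sum_{j=1}^J\ell_j(1-e^{-\kappa j}).
\]
If $\Delta_0=0$, then $r_j=\ell_j$ for $j\ne2$. If also $J=\infty$, then $\Psi$ vanishes at $\kappa=0$ with derivative
\[
2(r_2-\ell_2)=-\frac{(N-1)(N-2)}N<0 .
\]
Choose $\kappa>0$ with $\theta e^\kappa<1$ and $\Psi<0$ in this case. By continuity, we can then fix $J<\infty$ and $\Delta_0>0$ such that $\theta_+e^\kappa<1$ and $\Psi<0$. These choices depend only on $N$.

Let $T^*:=T-\lceil2\log T/\log(1/\theta_+)\rceil$ and $H(\tau):=e^{\kappa\min\{\tau,T^*\}}$. If $\tau\le T^*$, the move to $T+1$ contributes at most
\[
\theta_+^{T+1-\tau}e^{\kappa(T^*-\tau)}H(\tau)\le\theta_+^{T-T^*}H(\tau)\le\varepsilon^2H(\tau)
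\]
to $(PH-H)(\tau)$. Using \eqref{eq:right} and \eqref{eq:left}, we distinguish three cases.
\begin{enumerate}
\item If $\tau\le J$, then $PH-H\le C\varepsilon$.
\item If $J<\tau\le T^*$, then $PH-H\le\varepsilon(\Psi+C\varepsilon)H$.
\item If $\tau>T^*$, no move increases $H$. The move to $T^*-1$ has length $O(\log T)$ and hence probability at least $T^{-C}$. Thus $PH-H\le-T^{-C}(1-e^{-\kappa})e^{\kappa T^*}$.
\end{enumerate}
For large $T$, all three cases give $T(PH-H)(\tau)\le C-\tfrac12|\Psi|e^{\kappa\tau/2}$. The state space is finite and $\mu(PH-H)=0$, so $\sum_\tau\mu(\tau)e^{\kappa\tau/2}\le2C/|\Psi|$. Markov's inequality completes the proof with $c=\kappa/2$. \qed

\end{document}
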